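# Local Averaging Picks the Wider Valley: Hierarchical Federated Learning and Escape Time Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated stochastic gradient descent (HF-SGD), small groups of clients average their models often and large groups average rarely. Existing guarantees place HF-SGD between two single-level methods, but they do not say which minimum of a non-convex loss it keeps. We determine how long a deep hierarchy of $n$ clients stays in one of two valleys. For single-level averaging with a fixed period and small noise, the escape time is $\exp(\Theta(n))$. For a hierarchy with fan-in $b$, the answer depends on the fraction $\theta$ of the distance between the valleys at which the ridge lies. At a fixed small noise level, escape takes one global round if $\theta<1/b$, and $\exp(\Theta(n))$ rounds if $\theta>1-1/b$. For almost every $\theta$ in between, it takes $\exp(\Theta(n^{\eta(\theta)}))$ rounds, where $\eta<1$ is an explicit devil's staircase. Consequently, a deep hierarchy settles in the wider valley even when the narrower one has a lower loss.

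## 1 Introduction

In federated learning (FL), clients run stochastic gradient descent (SGD) on their own data and a server periodically averages their models [11]. When the server is expensive to reach, intermediate hubs can average within groups of clients. Wang, Wang, Chen and Ji [13] analyzed this method, HF-SGD, with local period $I$ and global period $G$. Their bound on the average squared gradient norm lies between the bounds for single-level federated SGD (SF-SGD) with periods $I$ and $G$. This "sandwich" suggests that a hierarchy behaves like a single level with an intermediate period.

A small gradient does not distinguish one local minimum from another. We therefore ask: *how long does HF-SGD remain in a valley of the loss, and in which valley does it end up?* Neither answer obeys the sandwich. Both depend on a convention of [13], namely that the global period is a multiple of the local one, so that all levels average together at the end of a round. Our contributions are the following.

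- We determine the logarithm of the escape time up to constant factors, with the noise fixed and the depth of the hierarchy growing. There are three phases. In the middle phase, the exponent of $n$ is the dimension of a Cantor set of clients, determined by the base-$b$ digits of the ridge position.
- We prove that, for every fan-in, HF-SGD concentrates on the wider valley. On an explicit objective with identical clients, it abandons the global minimum, while SF-SGD with any period stays in that minimum's basin for an exponentially long time.
- We show that transitions at a cost sublinear in $n$ exist between any two attracting minima of any smooth objective.

## 2 Related Work

Convergence bounds for hierarchical averaging appear in [4, 13, 14], and the later version of [13] extends the sandwich to many levels. These bounds concern stationarity. Lin et al. [10] and Gu et al. [9] study the tendency of single-level local SGD toward flat minima. Chatterjee et al. [5] argue, by comparing escape times, that single-level periodic averaging favors wide minima.

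Escape times are the subject of Freidlin–Wentzell theory [6]. Azizian et al. [1] give sharp estimates for SGD, in which the logarithm of the time is inversely proportional to the noise variance, and hence linear in the batch size. That theory fixes the system and lets the noise vanish. We need estimates that are uniform in the size of the system. We know of no published estimate of this kind for nested averaging.

Three earlier ideas are close to ours. Recursive majority lets a small, well-placed minority prevail [7], and metastability has been analyzed for the hierarchical Ising model [15]. Our stability proof uses a multi-scale induction of the kind developed for noisy cellular automata [8]. Finally, our staircase is classical in another setting: the same digit equation gives the dimension of the set of orbits of $x\mapsto bx \bmod 1$ that avoid an interval [3, 12]. What is new is that it governs HF-SGD. We prove the properties of it that we use.

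Section 3 defines the algorithm, Section 4 states the main results, and Section 5 treats general objectives. Section 6 concludes, and the appendix contains the proofs.

## 3 Multi-Level Hierarchical Federated SGD

Fix integers $b,m\ge2$ and $I\ge1$. The $n=b^D$ clients are the leaves of a complete $b$-ary tree of depth $D$. They minimize $f=\frac1n\sum_jF_j$ over $\mathbb R^d$. The $b^\ell$ leaves below a node of height $\ell$ form a *level-$\ell$ group*. Its period is $P_\ell=Im^{\ell-1}$, and the global period is $G=P_D$.

In iteration $t=1,2,\dots$, every client performs
$$
\mathbf w_j\leftarrow\mathbf w_j-\gamma\big(\nabla F_j(\mathbf w_j)-\sigma\boldsymbol\xi_j^t\big),\tag{1}
$$
where $\sigma>0$ and the $\boldsymbol\xi_j^t$ are independent standard Gaussian vectors. Then every level-$\ell$ group with $P_\ell\mid t$ replaces its models by their mean. The assignment of clients to leaves is arbitrary and may change between global rounds.

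For $D=2$ this is the algorithm of [13] with $b$ groups of $b$ clients. In SF-SGD, all $n$ clients are averaged every $P$ iterations and there is no other averaging.

## 4 Escape Time Analysis

We first state the assumptions and define the exponent. We then give the escape time of HF-SGD and compare it with that of SF-SGD.

### 4.1 Assumptions

Write $u$ for the first coordinate of $\mathbf w$. The valleys lie at $u=0$ and $u=1$, and the ridge lies at $u=\theta\in(0,1)$. Put
$$
s(u)=\operatorname{sign}\big(u(u-\theta)(u-1)\big)\cdot\operatorname{dist}\big(u,\{0,\theta,1\}\big).
$$

**Assumption 1.**

a) *Smoothness.* $\nabla f$ is $L$-Lipschitz and $0<\gamma\le1/L$.

b) *Bounded divergence.* $\|\nabla F_j(\mathbf w)-\nabla f(\mathbf w)\|\le\epsilon$ for all $j$ and $\mathbf w$.

c) *Two valleys.* $\partial_1f(\mathbf w)$ has the sign of $s(u)$, and $|\partial_1f(\mathbf w)|\ge\mu|s(u)|$ for some $\mu>0$.

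In one dimension, after an affine change of variable, c) covers every $C^2$ double well with three nondegenerate critical points whose derivative grows linearly at infinity. In higher dimensions, the ridge and the valley floors are parallel hyperplanes, and $f$ may be non-convex along them.

Let $x_r$ be the first coordinate of the global model after $r$ global rounds. All clients start from a common model with $x_0=0$. The *escape time* is
$$
\tau=\min\{r:x_r\ge\theta\}.
$$

Unless stated otherwise, the positive constants $c,C,D_0$ and the meaning of "small" depend only on $\theta,\mu,L,\gamma,b,m,I$ and on parameters fixed in the statement. They do not depend on $D$, $d$, $\sigma$ or $\epsilon$.

We keep $\gamma$ fixed as $G$ grows, as the experiments of [13] do. The theorems of [13] require $\gamma=O(1/(GL))$, so our results do not contradict them.

### 4.2 The Escape Exponent

A *pattern* is a nonzero finite sequence $a=(a_1,\dots,a_J)$ of nonnegative integers. Write $a(z)=\sum_ia_iz^{-i}$. The *mass* of $a$ is $a(b)$, and its *rate* $\lambda(a)$ is the unique $z\ge1$ with $a(z)=1$. Define
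$$
\Lambda(\theta)=\inf\{\lambda(a):a(b)\ge\theta\},\qquad\eta(\theta)=\log_b\Lambda(\theta).\tag{2}
$$
Call $\theta$ *regular* if $\lambda(a)=\Lambda(\theta^-)$ for some $\theta^-<\theta$ and some pattern $a$ of mass greater than $\theta$. In that case $\Lambda$ is constant on $[\theta^-,a(b)]$.

**Lemma 1.**

a) The function $\eta$ is continuous, nondecreasing and less than $1$ on $(0,1)$. It vanishes exactly on $(0,1/b]$ and tends to $1$ as $\theta\to1$.

b) The regular points form an open set of full measure.

c) If $\theta<1/2$, then $\eta(\theta)<\eta(1-\theta)$.

Thus $\eta$ is a devil's staircase: it rises continuously from $0$ to $1$ and is locally constant almost everywhere.

### 4.3 Escape Time of HF-SGD

**Theorem 1.** Let Assumption 1 hold, with $\sigma$ and $\epsilon$ small.

a) If $\theta<1/b$, then $\mathbb E\tau\le e^{C/\sigma^2}$ for every $D$, and $\Pr(\tau=1)\to1$ as $D\to\infty$.

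b) If $1/b<\theta<1-1/b$ and $\theta$ is regular, then for all $D\ge D_0$,
$$
\frac{c\,n^{\eta(\theta)}}{\sigma^2}\le\log\mathbb E\tau\le\frac{C\,n^{\eta(\theta)}}{\sigma^2}.\tag{3}
$$

c) If $\theta>1-1/b$, then $\log\mathbb E\tau=\Theta(n)$ as $D\to\infty$, with constants that may depend on $\sigma$.

Moreover, (3) holds for every regular $\theta>1/b$ when $D\ge D_0$ and $n\le e^{c/\sigma^2}$. For non-regular $\theta$, both statements about (3) hold with exponents $\eta(\theta)-\delta$ on the left and $\eta(\theta)+\delta$ on the right, for any fixed $\delta>0$.

Counting iterations instead of rounds multiplies $\tau$ by $G$, which is polynomial in $n$. This does not affect b) or c).

**Remark.** Patterns describe how a group crosses the ridge. Suppose that, inside a level-$\ell$ group, $a_i$ subgroups of level $\ell-i$ each cross one of their own periods before the end. They descend to $1$ while the others remain at $0$. All levels then average together, giving $a(b)$. If $a(b)>\theta$, the whole group has crossed.

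The number of clients that need unusual noise therefore satisfies $N_\ell=\sum_ia_iN_{\ell-i}$. These clients form a discrete Cantor set of size $\Theta(n^{\log_b\lambda(a)})$. The lower bound in (3) shows that no other mechanism is cheaper by more than a constant factor.

For example, let $b=3$ and $\theta=0.4$. A majority heuristic suggests the pattern $(2)$ and the exponent $\log_32\approx0.631$. The best pattern is in fact $(1,1)$, of mass $4/9$. Its recursion is Fibonacci's, and
$$
\eta(0.4)=\log_3\frac{1+\sqrt5}{2}\approx0.438.
$$
The return trip has exponent $\eta(0.6)=\log_32$. Neither exponent depends on the periods, the learning rate or the depths of the valleys.

### 4.4 Valley Selection and Comparison to SF-SGD

We measure the width of a valley by the distance from its floor to the ridge. If $\theta<1/2$, the valley at $1$ is the wider one.

**Theorem 2.** Let Assumption 1 hold with $\theta<1/2$. Fix $\delta>0$ and $\eta(\theta)<\eta_0<\eta_1<\eta(1-\theta)$. If $\sigma,\epsilon$ are small and $D\ge D_0$, then
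$$
\Pr(|x_r-1|>\delta)\le\exp(-n^{\eta_1}/\sigma^2)\qquad\text{for every }r\ge\exp(n^{\eta_0}/\sigma^2).\tag{4}
$$

Lemma 1c) guarantees that such $\eta_0,\eta_1$ exist. The theorem makes no comparison between the losses in the two valleys. Consider, in one dimension,
$$
F_j=f,\qquad f'=\mu s\ \text{ on }[\theta,1],\qquad f'=Ls\ \text{ elsewhere}.\tag{5}
$$
Here $f(1)-f(0)=\big(L\theta^2-\mu(1-\theta)^2\big)/4$, so $0$ is the unique global minimizer when $\mu$ is small.

**Proposition 1.** Consider SF-SGD under Assumption 1, with $\sigma,\epsilon$ small.

a) For every $n$ and every $P\le e^{c/\sigma^2}$, we have $cn/\sigma^2\le\log\mathbb E\tau\le Cn/\sigma^2$.

b) For the objective (5), with $\mu$ small in terms of $\theta,L,\gamma$, we have $\Pr(\tau\le r)\le2re^{-cn}$ for all $n$, $r$ and $P\ge1$.

**Remark.** Suppose that $n$ is large and $n,G\le e^{c/\sigma^2}$. SF-SGD with period $I$ or $G$ then has $\log\mathbb E\tau$ of order $n/\sigma^2$, and (3) is smaller by a power of $n$. For (5), the comparison needs no upper limit on $n$.

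**Corollary 1.** Take (5) with $\theta<1/2$ and $\mu$ small, fix a small $\sigma$, and let $D\to\infty$. With probability tending to one, SF-SGD with any choice of period stays in the basin of the global minimizer for $e^{cn}$ rounds. At any round beyond $\exp(n^{\eta_0}/\sigma^2)$, where $\eta_0<1$, HF-SGD is within $\delta$ of the spurious minimizer with probability tending to one.

## 5 Extension to General Objectives

The escape mechanism does not need Assumption 1. Call $B$ *attracting* if it is an asymptotically stable fixed point of gradient descent with step $\gamma$. Its basin is then open.

**Theorem 3.** Let $F_j=f$ be continuously differentiable on $\mathbb R^d$. Start HF-SGD at a stationary point $A$, and let $B$ be attracting. Let $a$ be a pattern with $a(b)<1$ such that $A+a(b)(B-A)$ lies in the basin of $B$. Then the global model $\bar{\mathbf w}^G$ after one round satisfies
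$$
\liminf_{\sigma\to0}\sigma^2\log\Pr\big(\bar{\mathbf w}^G\text{ lies in the basin of }B\big)\ge-C\,n^{\log_b\lambda(a)},
$$
where $C$ may depend on $f$ but not on $D$.

The pattern $(b-1,\dots,b-1)$ qualifies once it is long enough, and its rate is less than $b$. So the cost of moving between any two attracting minima is sublinear in $n$.

## 6 Conclusion

A deep hierarchy need not behave like a single level with an intermediate period. Its escape exponent is determined by the fan-in and the position of the ridge, and it prefers the wider valley regardless of the loss.

Our matching bounds assume additive Gaussian noise, small divergence and the two-valley geometry. For general objectives we have proved only the bound of Theorem 3. The exact exponent with curved ridges or more valleys remains open, as does the fixed-noise behavior at $\theta=1/b$ and $\theta=1-1/b$.

# Appendix

We use three standard inequalities [2].

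- *Gaussian concentration.* A $K$-Lipschitz function of independent standard Gaussians exceeds its mean by $y$ with probability at most $e^{-y^2/(2K^2)}$.
- *Hoeffding.* A mean of $N$ independent indicators exceeds its expectation by $y$ with probability at most $e^{-2Ny^2}$.
- *Harris.* Increasing events $E,E'$ of independent real variables satisfy $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$.

Also, since $e^y-1\le ye^y$, independent indicators $\chi_i$ and weights $y_i\ge0$ satisfy
$$
\mathbb E\exp\Big(\sum_iy_i\chi_i\Big)\le\exp\Big(\sum_iy_ie^{y_i}\Pr(\chi_i=1)\Big).\tag{6}
$$
We write $u_\pm=\max\{\pm u,0\}$ and $\kappa=1-\gamma\mu$.

## A Proof of Lemma 1

A pattern has rate less than $b$ exactly when its mass is less than $1$. The patterns $(b-1,\dots,b-1)$ therefore show that $\Lambda<b$, and only masses below $1$ matter in (2). Replacing $b$ units at position $i+1$ by one unit at position $i$ preserves the mass and does not increase $a(z)$ for $z\le b$. Hence (2) may be restricted to *digit strings*, whose entries are less than $b$. For these, the order by mass is the lexicographic order. Note also that increasing an entry increases the rate.

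**a)** Monotonicity is clear. Given $1<z'<z$, choose $J$ with $z'/z+z^{-J}\le1$. If $\Lambda(y)<z'$, some pattern of mass at least $y$ has $a(z')\le1$, and so $a(z)\le z'/z$. Adding a unit at position $J$ gives $\Lambda(y+b^{-J})\le z$. This holds for all large $J$, uniformly in $y$, so $\Lambda$ has no jumps.

The pattern $(1)$ gives $\Lambda=1$ on $(0,1/b]$. If $\theta\ge1/b+b^{-J}$, every admissible digit string has at least two units in its first $J$ positions, so $\Lambda(\theta)\ge2^{1/J}$. If $\theta\ge1-b^{-J}$, every admissible digit string starts with $J$ copies of $b-1$. The rate of that prefix tends to $b$ as $J\to\infty$.

**b)** Openness follows from the definition. Almost every $\theta$ is irrational and has arbitrarily long runs of $b-1$ among its base-$b$ digits $\theta_1,\theta_2,\dots$. For such a $\theta$, choose $z_0\in(\Lambda(\theta),b)$ and $R$ with $(b-1)\sum_{i=1}^Rz_0^{-i}\ge1$. Choose $p\ge1$ with $\theta_{p+1}=\dots=\theta_{p+R}=b-1$. Put
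$$
a^*=(\theta_1,\dots,\theta_{p+R}),\qquad a^{(i)}=(\theta_1,\dots,\theta_{i-1},\theta_i+1),\qquad\theta^-=a^*(b)<\theta.
$$
Every digit string of mass at least $\theta^-$ dominates, entry by entry, one of $a^*,a^{(1)},\dots,a^{(p+R)}$. So one of these attains $\Lambda(\theta^-)<z_0$. For $1\le z\le z_0$, the choice of $R$ gives $a^*(z)\ge a^{(p)}(z)$. Hence some $a^{(i)}$ attains $\Lambda(\theta^-)$. Its mass exceeds $\theta$, so $\theta$ is regular.

The same finite comparison, with $a^*=(1,0,1,2)$ and $a^*=(1,2)$, gives the two values in Section 4.3.

**c)** Let $b=2k$. The pattern $(k)$ gives $\Lambda(\theta)\le k$. Choose $J$ with $1-\theta\ge1/2+b^{-J}$. A digit string of mass at least $1-\theta$ has $k$ units at position $1$ and a further unit in its first $J$ positions. Its rate is at least the root of $k/z+z^{-J}=1$, which exceeds $k$.

Let $b=2k+1$, so that every digit of $1/2$ equals $k$. A long string $(k,\dots,k)$ has mass at least $\theta$ and rate less than $k+1$. A digit string of mass greater than $1/2$ dominates some $(k,\dots,k,k+1)$, whose rate is exactly $k+1$. ∎

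## B Proofs for the Two-Valley Case

### B.1 Reduction to Monotone Scalar Systems

The derivative $\partial_1f$ vanishes where $s(u)=0$. By smoothness, it lies between $\mu s(u)$ and $Ls(u)$. In particular $\mu\le L$ and $\kappa\in[0,1)$. Define
$$
\phi^+(u)=u-\gamma\min\{\mu s(u),Ls(u)\},\qquad\phi^-(u)=u-\gamma\max\{\mu s(u),Ls(u)\}.
$$
Both maps are nondecreasing, because $s$ is $1$-Lipschitz and $\gamma L\le1$.

The *upper* and *lower systems* use the averaging schedule of the algorithm and the scalar steps
$$
u_j\leftarrow\phi^\pm(u_j)+\gamma(\sigma\xi_j^t\pm\epsilon),
$$
where $\xi_j^t$ is the first noise coordinate at leaf $j$. By induction on $t$, they enclose the first coordinates of the true models when started from the same value. The *reflection* $u\mapsto1-u$, $\xi\mapsto-\xi$ exchanges the two systems and replaces $\theta$ by $1-\theta$.

A *level-$\ell$ block* is a level-$\ell$ group together with a time interval $(iP_\ell,(i+1)P_\ell]$. Its clients start from a common input $u$. Its output $M^\pm(u)$ is their mean after the last step. These random maps depend only on the block's own noise, and they are nondecreasing in $u$ and in that noise. We write $M^\pm_\ell$ to indicate the level. A global round satisfies
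$$
M_D^-(x_r)\le x_{r+1}\le M_D^+(x_r),\tag{B.1}
$$
with maps independent of the past.

**Lemma 2.** Let $K$ clients start from $u$ and be averaged only among themselves. Put
$$
Z^\pm(t)=\frac\gamma K\sum_j\sum_{i=1}^t\kappa^{t-i}\big(\epsilon+\sigma(\xi_j^i)_\pm\big).
$$
At time $t$, before or after averaging, the upper and lower systems respectively satisfy
$$
\frac1K\sum_j(u_j-1)_+\le\kappa^t(u-1)_++Z^+(t),\qquad\frac1K\sum_j(u_j)_-\le\kappa^tu_-+Z^-(t).
$$
Moreover, $\mathbb EZ^\pm(t)\le(\epsilon+\sigma)/\mu$. If $\epsilon+\sigma\le\mu\delta/2$, then
$$
\Pr(Z^\pm(t)>\delta)\le\exp\Big(-\frac{\mu\delta^2K}{8\gamma\sigma^2}\Big).\tag{B.2}
$$

*Proof.* We have $(\phi^+(u)-1)_+\le\kappa(u-1)_+$ and $\phi^-(u)_-\le\kappa u_-$. By convexity, averaging increases neither left-hand side in the statement. This gives the two pathwise bounds. The bound on the mean is a geometric sum. The squared Lipschitz constant of $Z^\pm(t)$ is at most $\gamma^2\sigma^2/(K(1-\kappa^2))\le\gamma\sigma^2/(\mu K)$, which gives (B.2). ∎

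**Lemma 3.** Fix $u<\theta$ and $\delta>0$. There are $k_0$ and $c_0>0$ such that, for small $\epsilon$ and all $k\ge k_0$,
$$
\Pr(M_k^+(u)>\delta)\le b^kP_k\,e^{-c_0/\sigma^2}.
$$

*Proof.* By increasing $u$ and decreasing $\delta$, assume $u=\theta-\delta\ge\delta$. Let $\epsilon\le\mu\delta/4$, and suppose that every noise variable of the block satisfies $\sigma\xi\le\mu\delta/4$. For $y\in[\delta,u]$, a step then sends values at most $y$ to values at most $y-\gamma\mu\delta/2$. After $t$ steps, all values are at most $\max\{\delta,u-t\gamma\mu\delta/2\}$. Choose $k_0$ with $P_{k_0}\ge2/(\gamma\mu\delta)$ and take a union bound, with $c_0=\mu^2\delta^2/32$. ∎

### B.2 Bounding the Crossing Probability from Above

**Proposition 2.** Fix $u<\theta$, $\delta>0$, and $\lambda$ with $1<\lambda\le\Lambda(\theta^-)$ for some $\theta^-<\theta$. There are $\ell_0$ and $c>0$ such that, for small $\sigma,\epsilon$ and all $\ell\ge\ell_0$,
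$$
\Pr(M_\ell^+(u)>\delta)\le\exp(-c\lambda^\ell/\sigma^2).
$$

*Proof.* By monotonicity, we may assume $u=\theta-\delta\ge\theta^-+3\delta$ and prove the bound with $3\delta$ in place of $\delta$. Take $k_0,c_0$ from Lemma 3. Call a block *bad* if $M^+(u)>u$. For $k>k_0$, let $p_k$ be the probability that a level-$k$ block is bad. Put $p_{k_0}=\Pr(M^+_{k_0}(u)>\delta)$.

Since $\lambda<b$, we can choose $J$ with $(4/\delta)(\lambda/b)^J\le1/2$. Set
$$
Q=2^{b^{J+1}},\qquad\alpha=\frac1{2Qm^2},\qquad h=\frac1{\sigma^2}\min\Big\{\frac{c_0}{2\lambda^{k_0+J}},\frac{\mu\delta^2}{16\gamma}\Big\}.
$$
We prove by induction that
$$
p_k\le\alpha e^{-h\lambda^k}\qquad(k\ge k_0).\tag{B.3}
$$
For $k\le k_0+J$, this follows from Lemma 3 when $\sigma$ is small. Now let $\ell>k_0+J$, assume (B.3) below level $\ell$, and consider a level-$\ell$ block on $(0,P_\ell]$ with input $u$.

*Decomposition.* For $k_0\le k<\ell$, each level-$k$ subgroup runs $m-1$ blocks during $(P_\ell-P_{k+1},P_\ell-P_k]$. *Mark* the subgroup if one of these blocks is bad. Also mark a level-$k_0$ subgroup if its last block has $M^+(u)>\delta$. Different marks depend on disjoint sets of noise variables, so they are independent. A level-$k$ subgroup is marked with probability at most $m\alpha e^{-h\lambda^k}$.

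Suppose a level-$(k+1)$ group holds a value at most $u$ at time $P_\ell-P_{k+1}$. No further averaging above level $k$ occurs before time $P_\ell$. So each unmarked child holds a value at most $u$ at time $P_\ell-P_k$. By downward induction, a level-$k_0$ group contained in no marked group has final output at most $\delta$.

For the remaining clients, use $u_j\le1+(u_j-1)_+$ and Lemma 2. If $a_i$ is the number of marked groups of level $\ell-i$, we obtain
$$
M_\ell^+(u)\le\delta+\sum_{i\le J}a_ib^{-i}+S+Z^+(P_\ell),\qquad S=\sum_{i>J}a_ib^{-i}.\tag{B.4}
$$

*Small subgroups.* Let $\beta=4h\lambda^\ell/\delta$. For $i>J$ and $k=\ell-i$, the choice of $J$ gives $\beta b^{-i}\le h\lambda^k/2$. There are $b^i$ groups of that level, and $m\alpha\le1$. By (6),
$$
\mathbb Ee^{\beta S}\le\exp\Big(\beta\sum_{k\ge k_0}e^{-h\lambda^k/2}\Big)\le e^{\beta\delta/2}
$$
for small $\sigma$. Hence $\Pr(S>\delta)\le e^{-2h\lambda^\ell}$. By (B.2) and the choice of $h$, also $\Pr(Z^+(P_\ell)>\delta)\le e^{-2h\lambda^\ell}$.

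*Large subgroups.* Suppose the block is bad while $S,Z^+(P_\ell)\le\delta$. By (B.4), the pattern $a=(a_1,\dots,a_J)$ has mass greater than $u-3\delta\ge\theta^-$. Therefore $\lambda(a)\ge\lambda$, that is, $a(\lambda)\ge1$. Since $\lambda>1$, this also forces $\sum_ia_i\ge2$. A given set of groups with such counts is entirely marked with probability at most
$$
\prod_{i\le J}\big(m\alpha e^{-h\lambda^{\ell-i}}\big)^{a_i}\le(m\alpha)^2e^{-h\lambda^\ell}.
$$
There are at most $Q$ sets of groups in these $J$ levels. Thus, for small $\sigma$,
$$
p_\ell\le\big(Qm^2\alpha^2+2e^{-h}\big)e^{-h\lambda^\ell}\le\alpha e^{-h\lambda^\ell}.
$$
None of the smallness conditions involved $\ell$, so (B.3) follows.

Finally, by (B.4), an output above $3\delta$ requires a mark in the top $J$ levels, or $S>\delta$, or $Z^+(P_\ell)>\delta$. The total probability is at most
$$
b^{J+1}m\alpha e^{-h\lambda^{\ell-J}}+2e^{-2h\lambda^\ell}\le e^{-h\lambda^{\ell-J}}.\qquad∎
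$$

### B.3 Bounding the Crossing Probability from Below

**Proposition 3.** Fix a pattern $a$ of length $J$ and rate $\lambda$, and a number $v$ with $\theta<v<a(b)<1$. Put $q_\ell=\Pr(M_\ell^-(-1)\ge v)$. Fix $\delta>0$, and let $\sigma,\epsilon$ be small.

a) We have $q_\ell\ge\exp(-C\lambda^\ell/\sigma^2)$ whenever $\theta<1-1/b$ or $b^\ell\le e^{c/\sigma^2}$.

b) If $\theta<1/b$, then $\Pr(M_\ell^-(-1)\ge1-\delta)\to1$ as $\ell\to\infty$.

*Proof.* Decrease $\delta$ so that $(1-\delta)a(b)-2\delta\ge v$ and $2\delta\le b^{-J}$. Put $\rho_k=\Pr(M_k^-(v)<1-\delta)$. Take $\ell_1>J$ with $\kappa^{P_{\ell_1}}\le\delta$, and consider a level-$\ell$ block with $\ell>\ell_1$ and input $-1$.

Choose pairwise disjoint subgroups, $a_i$ of them at level $\ell-i$. This is possible, taking the largest first, because $a(b)<1$. Impose three conditions.

1. The second-to-last block of each chosen group has $M^-(-1)\ge v$.
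2. The last block of each chosen group has $M^-(v)\ge1-\delta$.
3. For the whole level-$\ell$ group, $Z^-(t)\le\delta$ at $t=P_\ell$ and at $t=P_\ell-2P_{\ell-i}$ for $1\le i\le J$.

Each time in condition 3 is either $0$ or at least $P_{\ell-1}$. At the nonzero times, Lemma 2 bounds the mean negative part by $2\delta\le b^{-J}$. A chosen group contains a fraction at least $b^{-J}$ of the clients. So the input to its second-to-last block is at least $-1$.

No higher-level averaging separates its last two blocks, since $m\ge2$. Its final output is therefore at least $1-\delta$. The remaining clients contribute at least $-2\delta$ to the overall mean. Hence $M_\ell^-(-1)\ge(1-\delta)a(b)-2\delta\ge v$.

All three conditions are increasing in the noise, and the blocks in condition 1 are independent. Harris's inequality and (B.2) give
$$
q_\ell\ge(1-\omega_\ell)\prod_iq_{\ell-i}^{a_i},\qquad\omega_\ell=\sum_ia_i\rho_{\ell-i}+(J+1)e^{-cb^\ell/\sigma^2}.\tag{B.5}
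$$

**a)** If $\theta<1-1/b$, Lemma 1a) and the reflection of Proposition 2 give $\rho_k\le\exp(-c\nu^k/\sigma^2)$ for some $\nu>1$ and all large $k$. After enlarging $\ell_1$, we get $\sum_{k>\ell_1}\omega_k\le1/2$ for small $\sigma$.

For arbitrary $\theta$, the reflection of Lemma 3 gives $\rho_k\le I(bm)^ke^{-c_0/\sigma^2}$ for large $k$. After enlarging $\ell_1$, we get $\sum_{\ell_1<k\le\ell}\omega_k\le1/2$ whenever $b^\ell\le e^{c/\sigma^2}$ with $c$ small.

In either case, put $y_k=-\lambda^{-k}\log q_k$. Since $\sum_ia_i\lambda^{-i}=1$, (B.5) gives $y_k\le\max_{i\le J}y_{k-i}+2\omega_k$. Hence $y_\ell\le1+\max_{k\le\ell_1}y_k$.

For $k\le\ell_1$, require $\gamma(\sigma\xi-\epsilon)\ge2$ for every noise variable of the block. Since $\phi^-(-1)\ge-1$, every step then ends at a value at least $1$. The number of variables is bounded, so $y_k\le C/\sigma^2$.

**b)** Use $a=(1)$ and $v\in(\theta,1/b)$. Part a) gives $\inf_\ell q_\ell>0$. Any of the $b$ children can serve as the chosen group, and their second-to-last blocks are independent. Thus
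$$
1-q_\ell\le(1-q_{\ell-1})^b+b\omega_\ell.
$$
The number $y=\limsup(1-q_\ell)$ satisfies $y<1$ and $y\le y^b$, so $q_\ell\to1$.

Finally, suppose the first block of every child has $M^-(-1)\ge v$ and all its later blocks have $M^-(v)\ge1-\delta$. As $1-\delta\ge v$, the output is then at least $1-\delta$. This fails with probability at most $b(1-q_{\ell-1})+bm\rho_{\ell-1}\to0$. ∎

### B.4 Proof of Theorem 1

The next lemma applies to both HF-SGD and SF-SGD. For the latter, read $G=P$.

**Lemma 4.** Let $\sigma,\epsilon$ be small. Suppose every round started at $x_r\ge-1$ ends at $x_{r+1}\ge\theta$ with conditional probability at least $q$. Then $\mathbb E\tau\le2/q$. One may always take $q=e^{-Cn/\sigma^2}$.

*Proof.* We have $1\ge\sum_r\Pr(\tau=r+1)\ge q\sum_r\Pr(\tau>r,\ x_r\ge-1)$. So the expected number of rounds $r<\tau$ with $x_r\ge-1$ is at most $1/q$.

For small $\sigma,\epsilon$, Lemma 2 gives $\mathbb E[(x_{r+1})_-\mid\text{past}]\le\kappa(x_r)_-+\gamma\mu/2$. The expected increment of $(x_r)_-$ is thus at most $\gamma\mu/2$ in general, and at most $-\gamma\mu/2$ when $x_r<-1$. This process is nonnegative and starts at $0$. Summing its increments up to $\min\{\tau,R\}$ and letting $R\to\infty$ shows that the expected number of rounds $r<\tau$ with $x_r<-1$ is also at most $1/q$.

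For the last claim, require $Z^-(G-1)\le1$, which has probability at least $1/2$. Independently, require $\gamma(\sigma\xi-\epsilon)\ge3$ for all $n$ clients in the last step. The output is then at least $-2+3=1$. ∎

**Part a).** Apply (B.1), Proposition 3 with $a=(1)$ and $\delta<1-\theta$, and Lemma 4.

**Part b) and the additional statements.** Let $\theta>1/b$ be regular, with $\theta^-$ and $a$ as in the definition. Then $\lambda=\lambda(a)=\Lambda(\theta^-)=\Lambda(\theta)$ lies in $(1,b)$, and $\lambda^D=n^{\eta(\theta)}$.

Apply Proposition 2 with $u=\delta=\theta/2$. A round started at or below $\theta/2$ ends above $\theta/2$ with probability at most $p=\exp(-c\lambda^D/\sigma^2)$. Hence $\Pr(\tau\le r)\le rp$, and $\mathbb E\tau\ge1/(2p)$. Proposition 3a) and Lemma 4 give the upper bound in both stated ranges.

For non-regular $\theta>1/b$, continuity of $\Lambda$ lets us choose $\Lambda(\theta^-)$, and the rate of a pattern of mass greater than $\theta$, arbitrarily close to $\Lambda(\theta)$. The same argument then applies.

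**Part c).** Lemma 4 gives the upper bound. For the lower bound, put $\delta=\theta/6$. By the reflection of Proposition 3b), there is a level $k$, depending on $\sigma$, with $\Pr(M_k^+(2)>\delta)\le\delta$.

Consider a global round of the upper system with input at most $1$, and its $n/b^k$ final blocks of level $k$. By Lemma 2, the fraction of these with input above $2$ is at most $Z^+(G-P_k)$. By Hoeffding's inequality, the fraction with $M^+(2)>\delta$ is at most $2\delta$, except with probability $e^{-2\delta^2n/b^k}$.

If also $Z^+(G-P_k),Z^+(G)\le\delta$, then all but a fraction $3\delta$ of the blocks have output at most $\delta$. By Lemma 2, the global output is then at most $\delta+3\delta+\delta<\theta$. So, by (B.2), each round escapes with probability at most $3e^{-c_\sigma n}$ for some $c_\sigma>0$. The lower bound follows as in part b). ∎

### B.5 Proof of Theorem 2

By continuity of $\Lambda$, choose a pattern with mass in $(\theta,1)$ and rate $\lambda_0<b^{\eta_0}$. Choose $v$ strictly between $\theta$ and that mass, and decrease $\delta$ so that $1-\delta\ge v$. Choose $\lambda_1\in(b^{\eta_1},\Lambda(1-\theta))$.

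Since $\theta<1/2\le1-1/b$, Proposition 3a) applies. A round started at or above $-1$ ends at or above $v$ with probability at least $q=\exp(-C\lambda_0^D/\sigma^2)$.

By continuity of $\Lambda$ and the reflection of Proposition 2, a round started at or above $v$ ends below $1-\delta$ with probability at most $p=\exp(-c\lambda_1^D/\sigma^2)$. Lemma 2, applied to the whole run, bounds both $\Pr(x_r<-1)$ and $\Pr(x_r>1+\delta)$ by $p$, after decreasing $c$.

Thus $\pi_r=\Pr(x_r<v)$ satisfies $\pi_{r+1}\le(1-q)\pi_r+2p$, and
$$
\Pr(|x_r-1|>\delta)\le\pi_{r-1}+2p\le e^{-q(r-1)}+4p/q.
$$
We have $\lambda_0<b^{\eta_0}<b^{\eta_1}<\lambda_1$. For large $D$, uniformly in $\sigma\le1$, each of the last two terms is therefore at most $\frac12\exp(-n^{\eta_1}/\sigma^2)$ when $r\ge\exp(n^{\eta_0}/\sigma^2)$. ∎

## C Proofs for SF-SGD and General Objectives

### C.1 Proof of Proposition 1 and Corollary 1

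**a)** The upper bound is Lemma 4. For the lower bound, it suffices to treat the upper system.

Let $z_j(t)$ be the quantity $Z^+(t)$ for client $j$ alone, restarted at each round. Call the client *noisy* in that round if $z_j(t)>\theta/4$ for some $t\le P$. Define $h$ by $3h=\mu\theta^2/(128\gamma\sigma^2)$. If $P\le e^h$, then (B.2) bounds the probability of being noisy by $e^{-2h}$. These events are independent across clients and rounds. Let $B_r$ be the fraction of noisy clients in round $r$.

For $u\le\theta/2$ we have $\phi^+(u)_+\le\kappa u_+$. Suppose $x_{r-1}\le\theta/4$. By induction on $t$, a client that is not noisy has value at most $\kappa^t(x_{r-1})_++z_j(t)\le\theta/2$. By Lemma 2, a noisy client ends at a value at most $1+z_j(P)$. Hence
$$
(x_r)_+\le\kappa^P(x_{r-1})_++\frac1n\sum_jz_j(P)+B_r.
$$
If $r$ is the first round with $x_r>\theta/4$, iterating this gives
$$
\frac\theta4<Z^+(rP)+S_r,\qquad S_r=\sum_{i\le r}\kappa^{(r-i)P}B_i,
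$$
where $Z^+$ refers to all clients and the whole run.

By (6), $\mathbb Ee^{hnS_r}\le\exp\big(hne^{-h}/(\gamma\mu)\big)$. So $\Pr(S_r>\theta/8)\le e^{-hn\theta/16}$ for small $\sigma$. Together with (B.2) and a union bound over rounds, this yields
$$
\Pr(\tau\le r)\le2re^{-cn/\sigma^2},\tag{C.1}
$$
which implies the lower bound.

**b)** Put $c_1=L^2\theta^2/512$ and $T=\lceil2/(\gamma\mu)\rceil$. Assume $\mu\le\min\{L/3,\gamma c_1/10\}$. For $P<T$ and small $\sigma$, (C.1) applies. For $P\ge T$, follow one client $u^t$ from $u^0\le\theta/2$, without averaging. Its steps are monotone, and three estimates hold.

1. As long as $\sigma\xi\le L\theta/16$, we have $u^t\le\max\{\theta/8,\ \theta/2-t\gamma L\theta/16\}$. This bound equals $\theta/8$ for $t\ge T$. Each step violates the noise condition with probability at most $e^{-c_1/\sigma^2}$.
2. Since $f'(u)=L(u-1)$ for $u\ge1$, the upper estimate of Lemma 2 holds with $L$ in place of $\mu$. So $\Pr(u^t>2)\le e^{-c_1/\sigma^2}$.
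3. Since $f'\ge-\mu$ on $[0,\infty)$, any $T$ consecutive steps with $\sigma\xi\le-2\mu$ take a value at most $2$ to a value at most $0$. For small $\sigma$, such steps occur with probability at least $e^{-3\mu^2T/\sigma^2}\ge q:=e^{-9\mu/(\gamma\sigma^2)}$.

Let $\pi_t=\Pr(u^t>\theta/8)$. These estimates give $\pi_t\le2Te^{-c_1/\sigma^2}$ for $T\le t<2T$, and
$$
\pi_{t+T}\le(1-q)\pi_t+(T+1)e^{-c_1/\sigma^2}.
$$
Therefore $\pi_t\le2Te^{-c_1/\sigma^2}/q\le\theta/16$ for all $t\ge T$, when $\sigma$ is small.

Within a round, the clients are independent given their input. By Hoeffding's inequality and (B.2), with probability at least $1-2e^{-cn}$, at most a fraction $\theta/8$ end above $\theta/8$ and $Z^+(P)\le\theta/4$. The new global model is then at most $\theta/8+\theta/8+\theta/4=\theta/2$. A union bound over rounds proves b).

Corollary 1 follows from b), with $c$ halved, and Theorem 2. ∎

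### C.2 Proof of Theorem 3

Choose a closed ball $U$ of radius $\delta>0$, centered at $A+a(b)(B-A)$ and contained in the basin of $B$. Gradient descent converges to $B$ uniformly on the compact set $U$. So for all large $k$, its $P_k$-fold iterate maps $U$ to within $\delta$ of $B$.

Replace the vectors $\sigma\boldsymbol\xi_j^t$ in (1) by deterministic controls $\mathbf h_j^t$. Let $E_\ell$ be the infimum of $\frac12\sum_{j,t}\|\mathbf h_j^t\|^2$ over controls that take a level-$\ell$ block from input $A$ to an output in $U$. It is finite, since a control in the last step suffices.

For large $\ell$, choose disjoint subgroups as in Proposition 3. Steer each from $A$ into $U$ during its second-to-last block, and set all other controls to zero.

These controls do not interfere with one another. A chosen group of level $k$ is controlled only after time $P_\ell-2P_k\ge P_\ell-P_{k+1}$, and no higher-level averaging occurs between then and time $P_\ell$. Hence every chosen group starts its controlled block at $A$ and finishes its last block within $\delta$ of $B$. All other clients remain at $A$.

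The final mean lies in $U$, so $E_\ell\le\sum_ia_iE_{\ell-i}$. By induction, $E_D\le C\lambda(a)^D$.

The output is continuous in the controls and the basin is open. So every control $\mathbf h$ with output in $U$ has a neighborhood whose outputs lie in the basin. By the formula for the Gaussian density, the probability $p_\sigma$ that the noise falls in this neighborhood satisfies $\liminf_{\sigma\to0}\sigma^2\log p_\sigma\ge-\frac12\sum_{j,t}\|\mathbf h_j^t\|^2$. Optimizing over $\mathbf h$ completes the proof. ∎
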